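\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\hy}{\hat{y}}
\newcommand{\by}{\bar{y}}
\newcommand{\xs}{x^\star}
\newcommand{\ys}{y^\star}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dom}{dom}

\title{A Short Convergence Proof for Stochastic Primal-Dual\\ Three Operator Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the ergodic $O(1/K)$ rate of TOS-SPDHG, the stochastic three operator splitting algorithm of Tang, Ehrhardt and Sch\"onlieb. The proof covers arbitrary sampling, matrix step sizes and the whole step-size range of their theorem. One change of variables absorbs both the gradient step and the dual extrapolation. The bilinear terms then cancel within a single iteration, and the rate follows from an energy whose terms are all nonnegative.
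\end{abstract}

\section{Introduction}

Variational models in imaging and learning often combine a blockwise data term with one nonsmooth and one smooth regularizer:
\[
\min_{x\in\R^d}\ \sum_{i=1}^n f_i(A_ix)+g(x)+h(x).
\]
Throughout, the $A_i$ are matrices, the functions $f_i$ and $g$ are proper, convex and lower semicontinuous, and $h$ is convex with $L$-Lipschitz gradient. With $(Ax)_i=A_ix$ and $f^*(y)=\sum_i f_i^*(y_i)$, where $f_i^*$ is the convex conjugate, the associated saddle-point problem is
\begin{equation}\label{saddle}
\min_x\max_y\ \Phi(x,y):=g(x)+h(x)+\la Ax,y\ra-f^*(y).
\end{equation}
Constraints are included in $g$ and $f_i^*$ as indicator functions, and $(\xs,\ys)$ denotes any saddle point.

\citet{tang2022} solve \eqref{saddle} by TOS-SPDHG, which combines the splitting of \citet{condat2013} and \citet{vu2013} with the random dual updates of SPDHG \citep{chambolle2018}. Their main theorem is an ergodic $O(1/K)$ rate. Its proof adapts that of \citet{chambolle2018}, in which the extrapolation leaves a bilinear term linking consecutive iterations. One part of this term is carried in the energy, another is absorbed by an auxiliary lemma, and the energy must then be bounded from below. Energies of the same kind are used by \citet{afc2022}, \citet{gutierrez2022} and \citet{xiao2026}. In this note we prove the theorem without any of these three steps.

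The closest earlier argument is Lemma~3.1 of \citet{acw2022}. It treats $h=0$ and serial sampling, with the extrapolation written as a correction of the primal variable. That form of the iteration appears in \citet{latafat2019} and, with a random correction, in \citet{afc2020} and \citet{condat2023}. The last two methods allow a smooth term, but then differ from TOS-SPDHG: the first attaches it to the sampled variable, and the second takes its gradient at the corrected point. Our observation is that for TOS-SPDHG the correction should be applied to $\nabla\psi(x)$ instead of $x$, where $\psi$ is the proximal quadratic minus $h$.

The other ingredients are standard. Moving a gradient step into the proximal kernel is a known device \citep{bui2020,giselsson2021}. Lemma~\ref{lem} is the usual estimate behind mirror descent and dual averaging \citep{nesterov2009}, and our primal energy is the Fenchel coupling of \citet{mertikopoulos2016}. The weights in the dual energy are those of \citet{chambolle2018}.

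\section{The stochastic three operator splitting iteration}

For a symmetric positive definite matrix $B$ we write
\[
\|u\|_B^2:=\la Bu,u\ra,\qquad
\prox_g^B(a):=\arg\min_u\Big\{g(u)+\tfrac12\|u-a\|_{B^{-1}}^2\Big\}.
\]
The step sizes $T$ and $S=\diag(S_1,\dots,S_n)$ are fixed symmetric positive definite matrices. The sets $\bS_0,\bS_1,\dots$ are independent copies of a random set $\bS\subseteq\{1,\dots,n\}$, whose law is arbitrary subject to $p_i:=\mathbb{P}(i\in\bS)>0$. Put $Q:=\diag(p_1^{-1}I,\dots,p_n^{-1}I)$. With extrapolation parameter $\theta=1$, as in the theorem of \citet{tang2022}, the algorithm reads:
\begin{align*}
&\textbf{TOS-SPDHG.}\quad\text{Given } x^0,\ y^0,\text{ set } \by^0=y^0.\text{ For } k=0,1,2,\dots\\
&\left\lfloor
\begin{array}{l}
x^{k+1}=\prox_g^T\big(x^k-T(A^\top\by^k+\nabla h(x^k))\big)\\[3pt]
\hy_i^{k+1}=\prox_{f_i^*}^{S_i}\big(y_i^k+S_iA_ix^{k+1}\big),\quad i=1,\dots,n\\[3pt]
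y_i^{k+1}=\hy_i^{k+1}\ \text{ if } i\in\bS_k,\qquad y_i^{k+1}=y_i^k\ \text{ otherwise}\\[3pt]
\by^{k+1}=y^{k+1}+Q(y^{k+1}-y^k).
\end{array}\right.
\end{align*}
Only the sampled blocks of $\hy^{k+1}$ are computed in practice. We write $\E_k$ for the expectation given $\bS_0,\dots,\bS_{k-1}$. These sets determine both $x^{k+1}$ and $\hy^{k+1}$.

\subsection{A change of variables}

Define
\[
\psi(x):=\tfrac12\|x\|_{T^{-1}}^2-h(x),\qquad
z^k:=\nabla\psi(x^k)-A^\top(\by^k-y^k).
\]
The optimality condition of the primal step is $\nabla\psi(x^k)-T^{-1}x^{k+1}-A^\top\by^k\in\partial g(x^{k+1})$. Add $\nabla h(x^{k+1})$ to both sides. Together with the optimality condition of the dual step and the definition of $\by^{k+1}$, this gives
\begin{align}
z^k-\nabla\psi(x^{k+1})-A^\top y^k&\in\partial(g+h)(x^{k+1}),\label{optx}\\
S^{-1}(y^k-\hy^{k+1})+Ax^{k+1}&\in\partial f^*(\hy^{k+1}),\label{opty}\\
z^{k+1}&=\nabla\psi(x^{k+1})-A^\top Q(y^{k+1}-y^k).\label{zstep}
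\end{align}
Neither the old gradient $\nabla h(x^k)$ nor the extrapolated point $\by^k$ appears in these relations.

\section{Convergence Analysis}

The step-size condition is expressed through the following notion of \citet{richtarik2016}, in the form given by \citet[Definition~4.1]{chambolle2018}.

\begin{definition}[Expected separable overapproximation]
Numbers $v_1,\dots,v_n$ are \emph{ESO parameters} of a matrix with row blocks $C_1,\dots,C_n$ if, for all vectors $w_1,\dots,w_n$,
\begin{equation}\label{eso}
\E\Big\|\sum_{i\in\bS}C_i^\top w_i\Big\|^2\le\sum_{i=1}^n p_iv_i\|w_i\|^2.
\end{equation}
\end{definition}

We split the gap as $\Phi(x,\ys)-\Phi(\xs,y)=G(x)+F(y)$, where $F(y):=\sum_iF_i(y_i)$ and
\[
G(x):=\Phi(x,\ys)-\Phi(\xs,\ys),\qquad
F_i(y_i):=f_i^*(y_i)-f_i^*(\ys_i)-\la A_i\xs,y_i-\ys_i\ra.
\]
These functions are convex and vanish at $\xs$ and $\ys_i$ respectively. They are nonnegative because $(\xs,\ys)$ is a saddle point.

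\subsection{Convergence result}

We need one elementary inequality for the conjugate $\psi^*(z):=\sup_u\{\la z,u\ra-\psi(u)\}$.

\begin{lemma}\label{lem}
If $M:=T^{-1}-LI$ is positive definite, then $\psi^*$ is finite and, for all $x,z,z^+\in\R^d$,
\[
\psi^*(z^+)-\psi^*(z)\le\la z^+-z,x\ra+\tfrac12\|z^+-\nabla\psi(x)\|_{M^{-1}}^2.
\]
\end{lemma}

The following is the main theorem of \citet{tang2022}, with the constant written out and with $v_i\le p_i$ in place of $v_i<p_i$.

\begin{theorem}\label{thm}
Suppose that $M=T^{-1}-LI$ is positive definite and that $S^{1/2}AM^{-1/2}$ has ESO parameters with $v_i\le p_i$ for all $i$. Then, for every $K\ge1$, the averages $x_{(K)}=\frac1K\sum_{k=1}^Kx^k$ and $y_{(K)}=\frac1K\sum_{k=1}^Ky^k$ satisfy
\begin{equation}\label{rate}
\E\big[\Phi(x_{(K)},\ys)-\Phi(\xs,y_{(K)})\big]\le\frac{c_0}{K},
\end{equation}
where
\[
c_0:=\tfrac12\|x^0-\xs\|_{T^{-1}}^2+\tfrac12\|y^0-\ys\|_{QS^{-1}}^2+\sum_i(p_i^{-1}-1)F_i(y_i^0).
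\]
\end{theorem}

Here and below $0\cdot\infty=0$, so $c_0$ is finite exactly when $y_i^0\in\dom f_i^*$ for every $i$ with $p_i<1$. This condition is implicit in the original statement, and no rate holds without it. Indeed, with probability $(1-p_i)^K>0$ such a block is not updated in the first $K$ iterations, and if $y_i^0\notin\dom f_i^*$ the gap is then infinite.

\subsection{Convergence proof}

\begin{proof}[Proof of Lemma~\ref{lem}]
Since $\nabla h$ is $L$-Lipschitz, $h(u)\le h(x)+\la\nabla h(x),u-x\ra+\frac L2\|u-x\|^2$. Equivalently, $\psi(u)\ge\psi(x)+\la\nabla\psi(x),u-x\ra+\frac12\|u-x\|_M^2$. Insert this in the definition of $\psi^*(z^+)$ and maximize the resulting quadratic in $u$:
\[
\psi^*(z^+)\le\la z^+,x\ra-\psi(x)+\tfrac12\|z^+-\nabla\psi(x)\|_{M^{-1}}^2.
\]
Thus $\psi^*$ is finite, and the claim follows from $\psi^*(z)\ge\la z,x\ra-\psi(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
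We may assume $c_0<\infty$. Each iterate takes finitely many values, so all expectations are finite sums. Define $R(z):=\psi^*(z)-\la z,\xs\ra+\psi(\xs)$, which is nonnegative by the definition of $\psi^*$, and
\[
V^k:=R(z^k)+\tfrac12\|y^k-\ys\|_{QS^{-1}}^2+\sum_i(p_i^{-1}-1)F_i(y_i^k)\ \ge\ 0.
\]
Fix $k$. Write $y,z$ for $y^k,z^k$, and $x^+,\hy,y^+,z^+$ for $x^{k+1},\hy^{k+1},y^{k+1},z^{k+1}$.

By \eqref{zstep}, $\nabla\psi(x^+)-z^+=\sum_{i\in\bS_k}p_i^{-1}A_i^\top(\hy_i-y_i)$. Hence
\begin{equation}\label{moments}
\E_kz^+=\nabla\psi(x^+)-A^\top(\hy-y),\qquad
\E_k\|z^+-\nabla\psi(x^+)\|_{M^{-1}}^2\le\|\hy-y\|_{S^{-1}}^2.
\end{equation}
The inequality is \eqref{eso} for $C_i=S_i^{1/2}A_iM^{-1/2}$ and $w_i=p_i^{-1}S_i^{-1/2}(\hy_i-y_i)$, together with $v_i\le p_i$.

By the equality in \eqref{moments}, the subgradient in \eqref{optx} equals $z-\E_kz^+-A^\top\hy$. The subgradient inequalities for \eqref{optx} and \eqref{opty}, tested at $\xs$ and $\ys$, are therefore
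\begin{align*}
G(x^+)&\le\la z-\E_kz^+,\,x^+-\xs\ra-\la A(x^+-\xs),\hy-\ys\ra,\\
F(\hy)&\le\la S^{-1}(y-\hy),\hy-\ys\ra+\la A(x^+-\xs),\hy-\ys\ra.
\end{align*}
Lemma~\ref{lem} at $x=x^+$ and the inequality in \eqref{moments} give
\[
\E_kR(z^+)-R(z)\le\la\E_kz^+-z,\,x^+-\xs\ra+\tfrac12\|\hy-y\|_{S^{-1}}^2.
\]
Add these three inequalities. On the right, all terms containing $x^+-\xs$ cancel, and the other two form a difference of squares:
\begin{equation}\label{full}
G(x^+)+F(\hy)+\E_kR(z^+)-R(z)\le\tfrac12\|y-\ys\|_{S^{-1}}^2-\tfrac12\|\hy-\ys\|_{S^{-1}}^2.
\end{equation}

To pass from $\hy$ to $y^+$, put $\varphi_i:=F_i+\frac12\|\cdot-\ys_i\|_{S_i^{-1}}^2$. The block $y_i^+$ equals $\hy_i$ with probability $p_i$ and $y_i$ otherwise. Using this and then \eqref{full}, we obtain
\begin{align*}
\E_k\big[V^{k+1}+G(x^+)+F(y^+)\big]
&=G(x^+)+\E_kR(z^+)+\sum_ip_i^{-1}\,\E_k\varphi_i(y_i^+)\\
&=G(x^+)+\E_kR(z^+)+\sum_i\varphi_i(\hy_i)+\sum_i(p_i^{-1}-1)\varphi_i(y_i)\\
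&\le R(z)+\tfrac12\|y-\ys\|_{S^{-1}}^2+\sum_i(p_i^{-1}-1)\varphi_i(y_i)\ =\ V^k.
\end{align*}
Take expectations and sum over $k=0,\dots,K-1$. Since $G$ and $F$ are convex and $V^K\ge0$,
\[
\E\big[G(x_{(K)})+F(y_{(K)})\big]\le\frac1K\sum_{k=1}^K\E\big[G(x^k)+F(y^k)\big]\le\frac{V^0}{K}.
\]
Finally, $z^0=\nabla\psi(x^0)$ and $\psi$ is convex, so $R(z^0)=\psi(\xs)-\psi(x^0)-\la\nabla\psi(x^0),\xs-x^0\ra$. This is at most $\frac12\|x^0-\xs\|_{T^{-1}}^2$ because $h$ is convex. Hence $V^0\le c_0$, which proves \eqref{rate}.
\end{proof}

\section{Comparison with Earlier Proofs}

The energy of \citet{tang2022}, like that of \citet{chambolle2018}, contains the two terms
\[
\|y^k-y^{k-1}\|_{QS^{-1}}^2-2\la QA(x^k-\xs),y^k-y^{k-1}\ra.
\]
They require three steps that the proof above does not have.
\begin{enumerate}
\item The bilinear term of each iteration is split into two telescoping pieces and a remainder $\la QA(x^{k+1}-x^k),y^k-y^{k-1}\ra$. Here the bilinear terms cancel on addition in \eqref{full}.
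\item The remainder is absorbed by an inequality imported from \citet[Lemma~4.2]{chambolle2018}, which averages over the sample of the previous iteration. Here each iteration is averaged only over its own sample, and the ESO is used once, directly from its definition.
\item The same inequality is needed again to bound the expected energy from below. Here every term of $V^k$ is nonnegative on every sample path.
\end{enumerate}
What remains of those estimates is the maximization of one quadratic in Lemma~\ref{lem}, and the same line handles the smoothness of $h$.

When $h=0$, the vector $Tz^k=x^k-TA^\top(\by^k-y^k)$ is the corrected primal variable of \citet{acw2022}, and $R(z^k)=\frac12\|Tz^k-\xs\|_{T^{-1}}^2$. For serial sampling, \eqref{full} is then an averaged form of their one-iteration estimate. Working with $\psi^*$ in place of a squared norm gives the three operator theorem with no further term in the energy.

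\section{Conclusion}

In the variable $z^k=\nabla\psi(x^k)-A^\top(\by^k-y^k)$, the ergodic rate of TOS-SPDHG follows by adding two subgradient inequalities and one inequality for $\psi^*$. The argument keeps arbitrary sampling, preconditioning and the full step-size range of the original theorem. It also explains the step-size condition: by \eqref{moments}, it bounds the second moment of the random correction to $\nabla\psi(x^{k+1})$ by the squared length of the full dual step.

\end{document}
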